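# Minimax Binary Expansion Tests for Sparse Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary expansions turn independence testing into a question about a cross-covariance matrix with about $2^m$ entries, where $m$ is the number of retained bits. We study the sample size needed to detect dependence of $L_1$ size $\varepsilon\le1/4$ when this matrix is $s$-sparse, the coordinate transforms are known, and each vector contributes at least $C\log(2s)$ bits. Gaussian theory predicts $sm/\varepsilon^2$ observations, and maximum-type tests need that many. We show that the minimax sample size can be polynomially smaller. If both marginal bit vectors are uniform and $m\ge\varepsilon^{-1}\sqrt s\log_2^5(2s)$, its exact order is
$$m\sqrt s\,\varepsilon^{-3}\log(1+\varepsilon\sqrt s).$$
If the product of the marginal densities is at most $M$ and $\varepsilon^{-2}\ge C\log(2s)$, it equals
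$$\min\{sm/\varepsilon^2,\ Mm\sqrt s/\varepsilon^3+M^2s/\varepsilon^4\}$$
up to a factor $O(\log^5(2s))$. A single test attains these rates without knowing $s$, $M$, $\varepsilon$ or the expansion depth. It controls the type I error in finite samples for all marginals, but it uses exhaustive search. The main step is a structure theorem: nonnegativity forces the important interactions of a sparse density to have few generators and, on average, short multiplicative relations.

## 1. Introduction

Any power guarantee for a nonparametric independence test rests on a restriction of the alternative. Minimax rates are known under smoothness assumptions (Berrett et al., 2021; Albert et al., 2022) and for unstructured contingency tables (Diakonikolas & Kane, 2016). In both settings the required sample size grows exponentially with the dimension.

Binary expansion testing suggests a different restriction, namely that few interactions between binary digits are correlated. Zhang (2019) introduced the Max BET, which uses the largest empirical interaction and is minimax when one interaction is sufficiently strong. Zhang et al. (2021) approximated an oracle weighted sum of interactions by regularized resampling. Yang et al. (2026) expressed multivariate dependence through the cross-covariance matrix $\Sigma_{AB}$ of all interactions and developed the quadratic tests CoBET and dCoBET. They describe a trade-off in which maximum-type tests suit sparse matrices and quadratic tests suit dense ones. This leaves a basic question: how many observations are needed to detect $s$ nonzero cross-covariances among exponentially many?

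Another line of work suggests an answer. Detecting an $s$-sparse Gaussian mean of norm $\varepsilon$ in dimension $2^m\gg s^2$ takes order $s\log(2^m/s^2)/\varepsilon^2$ observations (Baraud, 2002; Collier et al., 2017). Each interaction costs about $m$ bits to locate. Thresholding estimators of sparse Walsh densities likewise select coefficients individually (Raginsky et al., 2013).

In this paper, we show that this answer can be wrong by a polynomial factor. Binary interactions form a group, and a density cannot be negative. Together these facts imply that, for bounded marginal densities and fixed $\varepsilon$, only $O(\sqrt s\log s)$ interactions have to be located. The others are products of these, and each can be described with a polylogarithmic number of bits on average. We build an adaptive test on this fact and prove lower bounds that match it in the ranges stated in the abstract.

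The closest structural results come from harmonic analysis and combinatorics.

- Sanders (2007, Theorem 2.2), building on Méla (1982), bounds the rank of the large spectrum of a function in terms of its supremum norm. For bounded joint densities, this already gives our bound on the number of generators.
- Crowston et al. (2010, Corollary 6) need only a one-sided bound, but their estimate deteriorates with the smallest nonzero coefficient.
- Sanyal (2019) proves that $s$-sparse Boolean-valued functions have Fourier dimension $O(\sqrt s\log s)$.

Our structure theorem allows unbounded joint densities and arbitrary coefficients. It also bounds the total length of the relations among the interactions. Rank alone would give a description of about $s^{3/2}$ bits for these relations, whereas the optimal rate requires about $s$.

Section 2 states the structure theorem, the test and the minimax rates. Section 3 compares the test with existing procedures, Section 4 gives an application to estimation, and Section 5 concludes. All proofs are in the Appendix.

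## 2. Sparse Dependence and Testing Procedure

We observe $n\ge2$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$ and test $H_0:X\perp Y$. Throughout, $c,C,C_0,C_1,C_2$ are positive absolute constants. The values of $c$ and $C$ may change from line to line.

### 2.1. The structure of a sparse cross-covariance matrix

Map each coordinate into $[-1,1]$ by a fixed transform, such as a known probability integral transform. Uniform one-dimensional margins are not required. Keeping $K$ binary digits per coordinate gives
$$A\in\{\pm1\}^{pK},\qquad B\in\{\pm1\}^{qK},\qquad m=(p+q)K.$$

For $\lambda\in\mathbb F_2^m$, let $\chi_\lambda$ be the product of the bits selected by $\lambda$. We call $\lambda$ the frequency of this interaction. Densities, integrals, inner products and function norms refer to the uniform probability measure, and $\hat h(\lambda)=\langle h,\chi_\lambda\rangle$.

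Let $f,f_A,f_B$ be the densities of $(A,B)$, $A$ and $B$, and put
$$h=f-f_Af_B .$$
Then $\hat h(I,J)=\operatorname{Cov}\{\chi_I(A),\chi_J(B)\}$. The nonzero coefficients of $h$ are therefore the nonzero entries of the matrix $\Sigma_{AB}$ of Yang et al. (2026). Moreover, $\|h\|_1$ is twice the total variation distance between the law of $(A,B)$ and the product of its marginals.

Call $h$ **$(s,\varepsilon)$-sparse** if, after its $s$ largest coefficients are removed, the absolute values of the others sum to at most $\varepsilon\sqrt s$. This covers matrices with $s$ nonzero entries and matrices with entrywise $\ell_1$ norm at most $\varepsilon\sqrt s$.

For an integer $1\le s\le2^m$ and $0<\varepsilon\le1\le M$, the alternative $H_1(s,M,\varepsilon)$ consists of all laws such that
$$h\text{ is }(s,\varepsilon)\text{-sparse},\qquad f_Af_B\le M,\qquad\|h\|_1\ge\varepsilon .$$
The parameter $M$ limits the dependence within each vector, and $M=1$ means that $A$ and $B$ are each uniform. No bound is placed on $f$. Set
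$$L=\log_2(2s),\qquad R=\frac{M\sqrt s}{\varepsilon},\qquad\rho=R\log\Big(1+\frac sR\Big).$$
Note that $\log2\le\rho\le s$.

Let $\Lambda=(\lambda_1,\dots,\lambda_N)$ be a list in $\mathbb F_2^m$, with $N\ge1$ and with zeros and repetitions allowed. A **relation** is a vector $x\in\mathbb F_2^N$ with $\sum_ix_i\lambda_i=0$. It selects interactions whose product is identically one. Let $\operatorname{rank}\Lambda$ be the dimension of the span of $\Lambda$. Let $\operatorname{rel}\Lambda$ be the least total Hamming weight of a set of relations that spans all relations.

**Theorem 2.1.** *Let $h:\{\pm1\}^m\to\mathbb R$ have mean zero, be $(s,\varepsilon)$-sparse and satisfy $h\ge-M$, where $0<\varepsilon\le M$. Then there is a list $\Lambda$ of length at most $49s$ such that*
$$\sum_{\lambda\notin\Lambda}\hat h(\lambda)^2\le\frac{\varepsilon^2}{16},\qquad\operatorname{rank}\Lambda\le C\rho,\qquad\operatorname{rel}\Lambda\le CR^2L^4 .$$

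The proof is in Appendices A.1 and A.2. The theorem applies to $H_1(s,M,\varepsilon)$ because $f\ge0$ gives $h\ge-M$. None of its bounds depends on $m$.

### 2.2. Relation-Penalized Binary Expansion Test (ReBET)

**Witnesses.** A witness consists of a depth $K$, a list $\Lambda$ of length $N$ at that depth, and integers $w_1,\dots,w_N\in[-5N,5N]$. It defines $g=\operatorname{sign}(\sum_iw_i\chi_{\lambda_i})$. The $U$-statistic
$$T_n(g)=\frac1n\sum_ig(A_i,B_i)-\frac1{n(n-1)}\sum_{i\ne j}g(A_i,B_j)$$
is unbiased for $\langle g,h\rangle$.

**Penalty.** The cost of the witness is
$$\kappa=\min\{mN,\ m\operatorname{rank}\Lambda+\operatorname{rel}\Lambda\cdot\log_2(4N)\}+N\log_2(44N)+K .$$
ReBET rejects $H_0$ when
$$\hat\Delta=\sup\left\{T_n(g)-\sqrt{\frac{8\{\kappa+\log(1/\alpha)\}}{\lfloor n/2\rfloor}}\right\}>0,$$
where the supremum is over all witnesses at all depths. Since $|T_n|\le2$, only finitely many witnesses can cause a rejection.

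Sign witnesses are due to Yatracos (1985), and description-length penalties are classical (Barron & Cover, 1991). The new feature is the choice of $\kappa$, whose effectiveness comes from Theorem 2.1. Write
$$\mathcal K=\min\{sm,\ m\rho+R^2L^5\}.$$

**Theorem 2.2.** *Let $\alpha,\beta\in(0,1)$.*

*(a) For every $n$ and every law with $X\perp Y$, ReBET rejects with probability at most $\alpha$.*

*(b) If the law belongs to $H_1(s,M,\varepsilon)$ at some depth $K$ and*
$$n\ge C\varepsilon^{-2}\{\mathcal K+\log(1/(\alpha\beta))\},$$
*then ReBET rejects with probability at least $1-\beta$.*

The proof is in Appendix A.3. The level $\alpha$ is the only parameter of the procedure.

### 2.3. Minimax sample size

Let $n^*$ be the least $n$ for which some test has both error probabilities at most $1/3$, uniformly over $H_0$ and $H_1(s,M,\varepsilon)$. This test may know $K,s,M$ and $\varepsilon$.

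**Theorem 2.3.** *Assume $\min(p,q)K\ge C_0L$ and $\varepsilon\le1/4$.*

*(a) If $M=1$, then $n^*\ge cm\rho/\varepsilon^2$. If also $m\ge L^5\sqrt s/\varepsilon$, then*
$$n^*\asymp\frac{m\sqrt s\,\log(1+\varepsilon\sqrt s)}{\varepsilon^3}.$$

*(b) If $\varepsilon^{-2}\ge C_0L$, then for every $M\ge1$,*
$$c\,\frac{\min\{sm,\ m\rho+R^2\}}{\varepsilon^2}\le n^*\le C\,\frac{\min\{sm,\ m\rho+R^2L^5\}}{\varepsilon^2}.$$

The proof is in Appendix A.4. Up to powers of $L$, part (b) gives three regimes.

| Range of $M/\varepsilon$ | Minimax sample size | Dominant cost |
|---|---|---|
| $M/\varepsilon\ge\min(\sqrt s,\sqrt m)$ | $sm/\varepsilon^2$ | locating every interaction |
| $M/\varepsilon\le\min(\sqrt s,m/\sqrt s)$ | $Mm\sqrt s/\varepsilon^3$ | locating the generators |
| $m/\sqrt s\le M/\varepsilon\le\sqrt m$ | $M^2s/\varepsilon^4$ | describing the relations |

For fixed $M$, the detectable signal thus decays like $n^{-1/3}$ or $n^{-1/4}$ before it reaches the usual $n^{-1/2}$. The Gaussian rate returns when $M$ is large. This shows that the gain comes from the constraint $h\ge-M$, and not merely from measuring separation in $L_1$.

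## 3. Analytical Comparisons

### 3.1. Least favorable mechanisms

Assume $p\ge q$ without loss of generality. Let $a$ denote the first $r$ bits of $A$, and $b$ the first $k$ bits of $B$. For $i=1,\dots,\ell$, independently draw a uniform linear map $\Phi_i:\mathbb F_2^k\to\mathbb F_2^r$ and a uniform $y_i\in\{\pm1\}^k$. Let $\phi_i(a)\in\{\pm1\}^k$ have $j$th coordinate $y_{ij}\chi_{\Phi_ie_j}(a)$. With $\nu=2^k-1$ and $\tau=2\varepsilon/\sqrt{\ell\nu}$, define
$$h=\sum_{i=1}^\ell\xi_i,\qquad\xi_i=\tau\big(2^k\mathbf 1\{b=\phi_i(a)\}-1\big)=\tau\sum_{z\ne0}\chi_z(y_i)\chi_{\Phi_iz}(a)\chi_z(b).\tag{1}$$

When $\tau\ell\le1$, the density $1+h$ has a simple meaning. With probability $\tau\ell$, one of $\ell$ hidden rules is selected at random and determines $b$ from $a$. Otherwise the two vectors are independent and uniform.

For fixed $\varepsilon$, the hard case has $\ell\asymp2^k\asymp\sqrt s$. It has order $s$ nonzero cross-covariances but only order $\sqrt s\log s$ generators.

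### 3.2. Power of existing procedures

Let $P_0$ be the uniform law of $(A,B)$, and let $S_\lambda=\sum_i\chi_\lambda(A_i,B_i)$.

**Theorem 3.1.** *Assume $\min(p,q)K\ge C_0L$ and $\varepsilon\le1/4$.*

*(a) Consider a test that rejects when $S_\lambda\in\mathcal R_\lambda$ for some $\lambda\ne0$, where the sets $\mathcal R_\lambda$ are fixed. Suppose that it has level $\alpha\le1/2$ under $P_0$. If $n\le csm/\varepsilon^2$, its power is at most $\alpha/(1-\alpha)+2^{-m/8}$ at some law in $H_1(s,1,\varepsilon)$.*

*(b) If $T$ is a sum of functions of at most four observations $(A_i,B_i)$ each, then some $P\in H_1(s,1,\varepsilon)$ satisfies*
$$\mathbb E_PT-\mathbb E_{P_0}T\le3n^2s\,2^{-m/4}\operatorname{Var}_{P_0}(T)^{1/2}.$$

The proof is in Appendix A.5. Part (a) covers the Max BET with any allocation of thresholds. In the exact regime of Theorem 2.3(a), its sample size exceeds that of ReBET by a factor of order at least $\varepsilon\sqrt s/\log(1+\varepsilon\sqrt s)$.

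Part (b) covers the unstandardized CoBET and dCoBET statistics with any fixed weight matrices. When $m\gg\log s$, their worst-case signal-to-noise ratio stays small until $n$ is exponential in $m$.

## 4. Application to Estimating the Dependence

The same sample size suffices to recover the whole dependence function.

**Theorem 4.1.** *Fix $K,s,M,\varepsilon$, and consider the laws with $f_Af_B\le M$ and at most $s$ nonzero entries in $\Sigma_{AB}$. If $n\ge C\varepsilon^{-2}\{\mathcal K+\log(1/\beta)\}$, there is an estimator $\tilde h$ such that $\|\tilde h-h\|_1\le2\varepsilon$ with probability at least $1-\beta$ under every such law. Under the assumptions of Theorem 2.3, its lower bounds also hold for estimation to accuracy $\varepsilon/3$ with probability $2/3$.*

The proof is in Appendix A.6.

## 5. Conclusion

A sparse cross-covariance matrix of binary interactions has much more structure than a sparse Gaussian mean. We quantified this structure, used it to build an adaptive test with finite-sample validity, and showed that the test is minimax optimal up to constants in one range and up to logarithms in a wider one.

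Three limitations remain. First, the bounds in Theorem 2.3(b) differ by up to $L^5$, and we do not know whether the term $R^2$ is necessary when $\varepsilon^{-2}<C_0L$. Second, the power results assume known coordinate transforms. Third, ReBET is not a polynomial-time procedure. Already for $s=1$ the problem contains the detection of noisy parities, for which no polynomial-time algorithm is known (Blum et al., 2003).

## References

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 50, 2022.

Baraud, Y. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37, 1991.

Bateman, M. and Katz, N. H. New bounds on cap sets. *J. Amer. Math. Soc.*, 25, 2012.

Berrett, T. B., Kontoyiannis, I., and Samworth, R. J. Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, 49, 2021.

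Bloom, T. F. A quantitative improvement for Roth's theorem on arithmetic progressions. *J. London Math. Soc.*, 93, 2016.

Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50, 2003.

Collier, O., Comminges, L., and Tsybakov, A. B. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 45, 2017.

Crowston, R., Gutin, G., Jones, M., Kim, E. J., and Ruzsa, I. Z. Systems of linear equations over $\mathbb F_2$ and problems parameterized above average. arXiv:1002.0286, 2010.

Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

Grigoriev, D. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

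Méla, J.-F. Mesures $\varepsilon$-idempotentes de norme bornée. *Studia Math.*, 72, 1982.

Raginsky, M., Silva, J., Lazebnik, S., and Willett, R. A recursive procedure for density estimation on the binary hypercube. *Electron. J. Stat.*, 7, 2013.

Sanders, T. The Littlewood–Gowers problem. *J. Anal. Math.*, 101, 2007. arXiv:math/0605522.

Sanyal, S. Fourier sparsity and dimension. *Theory of Computing*, 15, 2019.

Yang, Y., Zheng, D., Jain, S., Zhang, K., and Zhong, P.-S. Adaptive multiscale binary expansion tests for independence. *ICML*, PMLR 306, 2026.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

Zhang, K. BET on independence. *J. Amer. Statist. Assoc.*, 114, 2019.

Zhang, K., Zhao, Z., and Zhou, W. BEAUTY powered BEAST. arXiv:2103.00674, 2021.

# A. Detailed Proofs

### A.1. Lemmas for Theorem 2.1

The proof draws on several known devices. Riesz products are used as in Méla (1982) and Sanders (2007). The merging of frequencies in a quotient appears in Crowston et al. (2010) and Sanyal (2019). Random generators for a spectrum appear in Bateman & Katz (2012) and Bloom (2016). The link between short parity relations and positivity on low-degree squares is familiar from Grigoriev (2001).

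Let $\Gamma$ be a finite vector space over $\mathbb F_2$. Its elements index the characters $\chi_\gamma$ of its dual group. Consider
$$F=1+\sum_\gamma c_\gamma\chi_\gamma,\qquad c_0=0,\quad c_\gamma\in[-1,1],\quad\sum_\gamma|c_\gamma|\le2s .$$
Fix $\mathcal E\subset\Gamma\setminus\{0\}$. For $Q\subset\Gamma$, put
$$\mu_1(Q)=\sum_{\gamma\in Q}|c_\gamma|,\qquad\mu_2(Q)=\sum_{\gamma\in Q\cap\mathcal E}c_\gamma^2 .$$
For an integer $D$, call $F$ **$D$-positive** if $\int FG^2\ge0$ for every real $G$ whose frequencies are sums of at most $D$ elements of $\mathcal E$. Fractions with zero numerator are read as zero. In all three lemmas, $0<t\le1/4$.

**Lemma A.1.** *Let $F$ be $D$-positive with $D\ge2kt^2+\log_2(9s)$. Let $(\gamma_i)$ be at most $k$ vectors that are linearly independent modulo a subspace $W$. Put $W^{(i)}=W+\operatorname{span}(\gamma_j:j\ne i)$. Then*
$$\Xi:=\sum_i\frac{\mu_2(\gamma_i+W)}{\mu_1(\gamma_i+W^{(i)})}\le\frac4t .$$

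**Step 1: An upper bound for a Riesz product.** Set
$$n_i=\mu_1(\gamma_i+W^{(i)}),\qquad u_i=\frac t{n_i}\sum_{\gamma\in\mathcal E\cap(\gamma_i+W)}c_\gamma\chi_\gamma,$$
with $u_i=0$ if $n_i=0$. Then
$$|u_i|\le t,\qquad\sum_i\int Fu_i=t\,\Xi,\qquad\sum_in_i\int u_i^2=t^2\,\Xi .$$

For a set $T$ of indices, the frequencies of $u_T=\prod_{i\in T}u_i$ lie in the coset $Q_T=W+\sum_{i\in T}\gamma_i$. These cosets are distinct, so the functions $u_T$ are orthogonal.

Suppose $|T|\ge2$. The arithmetic–geometric mean inequality gives $|u_T|\le\frac12\sum_{i\in T}u_i^2$. Only the part of $F$ with frequencies in $Q_T$ contributes to $\int Fu_T$, and this part is bounded by $\mu_1(Q_T)$. Hence
$$\Big|\int Fu_T\Big|\le\frac{\mu_1(Q_T)}2\sum_{i\in T}\int u_i^2 .$$
Since $\sum_{T\ni i}\mu_1(Q_T)=n_i$, expanding the product yields
$$\int F\prod_i(1-u_i)\le1-t\,\Xi+\frac{t^2\,\Xi}2\le1-\frac{t\,\Xi}2.\tag{2}$$

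**Step 2: Approximation by a low-degree square.** For complex $|z|<4$, use principal square roots to write
$$g_z=\prod_i(1-zu_i)^{1/2}=\sum_{j\ge0}z^jG_j .$$
Each $G_j$ is a real homogeneous polynomial of degree $j$ in the $u_i$. For $|z|=2$, the Cauchy–Schwarz inequality and the orthogonality of the $u_T$ give
$$\int|g_z|^2\le\Big(\int\prod_i|1-zu_i|^2\Big)^{1/2}\le(1+4t^2)^{k/2}\le e^{2kt^2}.$$
Averaging over this circle shows that $\|G_j\|_2\le2^{-j}e^{kt^2}$. Therefore $G=\sum_{j\le D}G_j$ satisfies
$$\|g_1-G\|_2\le2^{-D}e^{kt^2}\le1/(9s).$$

We have $\|g_1\|_2^2=\int\prod_i(1-u_i)=1$, so $\|g_1^2-G^2\|_1\le1/(3s)$. Since $|F|\le3s$ and $\int FG^2\ge0$, the left side of (2) is at least $-1$. This proves the lemma. $\square$

**Lemma A.2.** *Let $W_0$ be a subspace, $a_0=\mu_1(\Gamma\setminus W_0)$ and $v_0=\mu_2(\Gamma\setminus W_0)>0$. Put $k=\lceil32a_0/(tv_0)\rceil$. If $F$ is $D$-positive with $D\ge2kt^2+\log_2(9s)$, then some subspace $W_*\supset W_0$ satisfies*
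$$\mu_2(\Gamma\setminus W_*)\le\frac{v_0}2,\qquad\dim W_*-\dim W_0\le\frac{Ca_0}{tv_0}\log(2+a_0).$$

**Step 1: One random enlargement.** Fix a subspace $W\supset W_0$. Draw $\gamma_1,\dots,\gamma_k$ independently from $\Gamma\setminus W_0$ with probabilities $|c_\gamma|/a_0$. Let $W_{-i}$ be spanned by $W$ and all draws except the $i$th.

The draws with $\gamma_i\notin W_{-i}$ are linearly independent modulo $W$. Applying Lemma A.1 to them and enlarging the denominators gives
$$\sum_i\mathbf 1\{\gamma_i\notin W_{-i}\}\frac{\mu_2(\gamma_i+W)}{\mu_1(\gamma_i+W_{-i})}\le\frac4t .$$

Write $W'=W_{-k}$, which is independent of $\gamma_k$. Grouping terms by cosets of $W$ shows that
$$\sum_{\gamma\notin W'}|c_\gamma|\frac{\mu_2(\gamma+W)}{\mu_1(\gamma+W')}=\sum_{\gamma\in\mathcal E\setminus W'}c_\gamma^2\frac{\mu_1(\gamma+W)}{\mu_1(\gamma+W')}.$$
Taking expectations and using exchangeability, we obtain
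$$\mathbb E\sum_{\gamma\in\mathcal E\setminus W'}c_\gamma^2\frac{\mu_1(\gamma+W)}{\mu_1(\gamma+W')}\le\frac{4a_0}{kt}\le\frac{v_0}8.\tag{3}$$

**Step 2: Telescoping.** Let $J=\lceil\log_2(2+4a_0)\rceil$. Build $W_0\subset W_1\subset\dots\subset W_J$ by adding $k-1$ fresh draws at each step. By (3), some outcome satisfies
$$\sum_{\gamma\in\mathcal E\setminus W_J}c_\gamma^2\cdot\frac1J\sum_{j=1}^J\frac{\mu_1(\gamma+W_{j-1})}{\mu_1(\gamma+W_j)}\le\frac{v_0}8.\tag{4}$$
At most $a_0/v_0$ nonzero cosets of $W_J$ have $\mu_1$-mass at least $v_0$. Let $W_*$ be spanned by $W_J$ and these cosets. Its dimension obeys the stated bound.

Take $\gamma\in\mathcal E\setminus W_*$ with $|c_\gamma|>v_0/(4a_0)$. The product of its $J$ ratios in (4) is at least $|c_\gamma|/v_0\ge2^{-J}$, so their mean is at least $1/2$. By (4), these frequencies contribute at most $v_0/4$ to $\mu_2(\Gamma\setminus W_*)$. The remaining ones contribute at most $a_0\cdot v_0/(4a_0)=v_0/4$. $\square$

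**Lemma A.3.** *There is a constant $C_1\ge1$ with the following property. Let $0<\varepsilon\le1$, $R=\sqrt s/\varepsilon$ and $\theta\ge1$. Suppose that*
$$\mu_1(Q)\le\sqrt s\,\{\mu_2(Q)^{1/2}+2\varepsilon\}\quad\text{for all }Q\subset\Gamma,\tag{5}$$
*and that $F$ is $D$-positive with $D\ge C_1(\theta Rt+L)$. Then some subspace $W$ satisfies*
$$\mu_2(\Gamma\setminus W)\le\frac{\varepsilon^2}\theta,\qquad\dim W\le\frac{C_1\theta R}t\log\Big(2+\frac sR\Big).$$

*Proof.* Start from $\{0\}$ and apply Lemma A.2 as long as $v_0>\varepsilon^2/\theta$. At each step, (5) gives $a_0/v_0\le3\theta R$. Hence $2kt^2\le192\theta Rt+1$, and the condition on $D$ holds.

At steps with $v_0\le\varepsilon^2$, we have $a_0\le3\varepsilon\sqrt s=3s/R$. The values $1/v_0$ at these steps sum to at most $2\theta/\varepsilon^2$. These steps add at most $C\theta Rt^{-1}\log(2+s/R)$ dimensions in total.

For each $j\ge0$, at most one step has $2^j\varepsilon^2<v_0\le2^{j+1}\varepsilon^2$. At that step $a_0\le3\sqrt{sv_0}$, so it adds at most
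$$CRt^{-1}2^{-j/2}(j+1)\log(2+s/R)$$
dimensions. Summing over $j$ completes the proof. $\square$

### A.2. Proof of Theorem 2.1

Dividing $h$ and $\varepsilon$ by $M$ leaves $R$ unchanged, so assume $M=1$. Then $1+h$ is a density and $|\hat h|\le1$. Sparsity gives $\sum|\hat h|\le2s$ and, for every set $Q$,
$$\sum_{\lambda\in Q}|\hat h(\lambda)|\le\sqrt s\,\Big\{\Big(\sum_{\lambda\in Q}\hat h(\lambda)^2\Big)^{1/2}+\varepsilon\Big\}.\tag{6}$$
We call $\sum_{\lambda\in Q}\hat h(\lambda)^2$ the energy of $Q$.

**Step 1: Few generators.** Every coefficient after the $49s$ largest is at most $\varepsilon/(48\sqrt s)$ in absolute value. These coefficients therefore have energy at most $\varepsilon^2/48$.

Apply Lemma A.3 with $\Gamma=\mathbb F_2^m$, $\mathcal E=\Gamma\setminus\{0\}$, $F=1+h$, $t=1/4$ and $\theta=48$. Here $F$ is $D$-positive for every $D$. Let $\lambda_1,\dots,\lambda_N$ be those of the $49s$ leading nonzero frequencies that lie in the resulting subspace. The energy outside this list is at most $\varepsilon^2/24$, and its rank is at most
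$$\min\{49s,\ CR\log(2+s/R)\}\le C\rho .$$
If $N=0$, the list $(0)$ proves the theorem, so assume $N\ge1$.

**Step 2: Recording short relations.** We maintain a set $I\subset\{1,\dots,N\}$ of active indices and the span $\mathcal N\subset\mathbb F_2^N$ of the relations recorded so far. Let $\bar e_i$ be the image of the $i$th unit vector in $\mathbb F_2^N/\mathcal N$, and put
$$\mathcal E=\{\bar e_i:i\in I\},\qquad\Gamma=\operatorname{span}\mathcal E .$$
The linear map $\pi:\Gamma\to\mathbb F_2^m$ with $\pi\bar e_i=\lambda_i$ is well defined. In particular, the $\bar e_i$ with $i\in I$ are distinct and nonzero. Initially every index is active and $\mathcal N=\{0\}$. Set
$$\theta=48\lceil\log_2(49s)\rceil,\qquad r_*=16C_1\theta RL .$$

As long as $r=\dim\Gamma$ exceeds $r_*$, perform a stage with
$$t=\frac{r_*}{4r},\qquad D=\lceil C_1(\theta Rt+L)\rceil .$$
The stage begins by recording, one at a time, relations that are supported on $I$, have weight at most $4D$, and do not yet lie in $\mathcal N$. It continues until none is left.

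Each recorded relation lowers $\dim\Gamma$ by one. Since $r\le49s\le49R^2$, the total weight recorded in the stage is at most
$$4Dr\le C(\theta Rr_*+rL)\le CR^2L^3.\tag{7}$$

**Step 3: Short relations halve the dimension.** Let $\mathcal B\subset\Gamma$ consist of the sums of at most $2D$ elements of $\mathcal E$. After Step 2, $\pi$ is injective on $\mathcal B$. Define $F$ by $c_\gamma=\hat h(\pi\gamma)$ for $\gamma\in\mathcal B$ and $c_\gamma=0$ otherwise.

The function $F$ may take negative values, but it is $D$-positive. Indeed, suppose that the frequencies of $G=\sum_\gamma d_\gamma\chi_\gamma$ are sums of at most $D$ elements of $\mathcal E$. Then
$$\int FG^2=\sum_{\gamma,\gamma'}d_\gamma d_{\gamma'}\,\widehat{(1+h)}(\pi\gamma+\pi\gamma')=\int(1+h)\Big(\sum_\gamma d_\gamma\chi_{\pi\gamma}\Big)^2\ge0 .$$

By injectivity, each coefficient of $h$ occurs in $F$ at most once, so $\sum|c_\gamma|\le2s$. The coefficients of $F$ outside $\mathcal E$ come from frequencies outside $\{\lambda_i:i\in I\}$. Suppose that those frequencies have energy at most $\varepsilon^2/16$, which is true initially. Then (6) implies (5).

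Since $\log(2+s/R)\le2L$, Lemma A.3 gives a subspace $W\subset\Gamma$ with
$$\dim W\le r/2,\qquad\mu_2(\Gamma\setminus W)\le\varepsilon^2/\theta .$$
End the stage by replacing $I$ with $\{i\in I:\bar e_i\in W\}$. The new space $\Gamma$ has dimension at most $r/2$.

There are at most $\log_2(49s)$ stages, so together they discard energy at most $\varepsilon^2/48$. By induction, the energy outside the active frequencies never exceeds $\varepsilon^2/24+\varepsilon^2/48=\varepsilon^2/16$. By (7), the stages record total weight at most $CR^2L^4$.

**Step 4: Completing the list.** Now $\dim\Gamma\le r_*$. Choose a basis of $\Gamma$ from $\mathcal E$, and record a basis of the relations supported on its indices. This adds weight at most $r_*^2\le CR^2L^4$ and makes $\pi$ injective on the new $\Gamma$.

Choose a set $I'$ of inactive indices such that $(\bar e_i)_{i\in I'}$ is a basis of a complement of $\Gamma$ in $\mathbb F_2^N/\mathcal N$. Let $\Pi$ be the projection onto $\Gamma$ along this complement, and set
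$$\Lambda=(\pi\Pi\bar e_i)_{i\le N}.$$
This list contains every active $\lambda_i$ and lies in their span, which gives the energy and rank bounds. Its relation space is $\mathcal N+\operatorname{span}(e_i:i\in I')$. Hence $\operatorname{rel}\Lambda\le CR^2L^4+N\le CR^2L^4$. $\square$

### A.3. Proof of Theorem 2.2

**Step 1: Counting witnesses.** Fix $K$ and $N$. A set of nonzero relations of total weight $w$ can be written as a word of length $w$ over $2N$ letters. Each letter names an index and indicates whether it ends a relation. The relation space determines $\operatorname{rank}\Lambda$ and leaves at most $2^{m\operatorname{rank}\Lambda}$ choices for $\Lambda$. Thus
$$\sum_\Lambda2^{-m\operatorname{rank}\Lambda}(4N)^{-\operatorname{rel}\Lambda}\le2,\qquad\sum_\Lambda2^{-mN}=1 .$$
There are at most $(11N)^N$ weight vectors. Summing over all witnesses gives
$$\sum2^{-\kappa}\le\sum_{K\ge1}2^{-K}\sum_{N\ge1}3\cdot4^{-N}=1.\tag{8}$$

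**Step 2: Level.** The statistic $T_n(g)$ is a $U$-statistic of order two whose kernel takes values in $[-2,2]$. The inequality of Hoeffding (1963, Section 5a) gives, for either sign,
$$\mathbb P\big[\pm\{T_n(g)-\langle g,h\rangle\}\ge x\big]\le\exp(-\lfloor n/2\rfloor x^2/8).\tag{9}$$
Under $H_0$, we have $h=0$ at every depth. Part (a) follows from (8), (9) and a union bound.

**Step 3: A good witness.** Let $u\ne0$ be any real function whose energy outside a list $\Lambda$ is at most $\eta^2$. Keep its coefficients on $\Lambda$, round them to multiples of $\|u\|_1/(4\sqrt N)$, and call the result $\bar u$.

Since $|\hat u|\le\|u\|_1$, the integer multipliers lie in $[-5N,5N]$. Also $\|u-\bar u\|_1\le\eta+\|u\|_1/8$. The witness $g=\operatorname{sign}\bar u$ therefore satisfies
$$\langle g,u\rangle\ge\|u\|_1-2\|u-\bar u\|_1\ge\tfrac34\|u\|_1-2\eta.\tag{10}$$

**Step 4: Power.** Apply (10) to $h$ and the list from Theorem 2.1. This gives $\langle g,h\rangle\ge\varepsilon/4$. Both $sL$ and $K$ are at most $C\mathcal K$, so the witness has cost $\kappa\le C\mathcal K$.

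For the stated $n$, its penalty is less than $\varepsilon/8$. By (9), $T_n(g)\ge\varepsilon/8$ with probability at least $1-\beta$. $\square$

### A.4. Proof of Theorem 2.3

Theorem 2.2 gives $n^*\le C\mathcal K/\varepsilon^2$. If $R>s$, then $\mathcal K\le sm\le Cm\rho$. If $R\le s$ and $m\ge RL^5$, then $R^2L^5\le mR\le Cm\rho$. This proves both upper bounds. The lower bounds follow from the next lemma.

**Lemma A.4.** *Let $p\ge q$, let $\varepsilon\le1/4$, and let $C_2$ be sufficiently large. Suppose that the parameters in (1) satisfy*
$$\nu\le\ell,\qquad\ell\nu\le s,\qquad k\le qK,\qquad C_2L\le r\le pK,$$
*together with both of the following conditions:*

1. *either $\ell\le M^2\nu/(16\varepsilon^2)$ or $r+k\le M^2/(64\varepsilon^2)$;*
2. *either $M=1$ or $\varepsilon^{-2}\ge C_2L$.*

*Then $n^*\ge c\,rk\ell/\varepsilon^2$.*

**Step 1: A good event.** Put $\psi(a)=\{\max_b(-h(a,b))-1/2\}_+$. Let $\Omega$ be the event that

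- (i) no sum $\sum_{i\in T}\Phi_iz_i$ with $1\le|T|\le4$ and all $z_i\ne0$ vanishes;
- (ii) $h\ge-M/2$;
- (iii) $\|\psi\|_2\le\varepsilon/s$.

Condition (i) fails with probability at most $4s^42^{-r}$.

At a fixed point $(a,b)$, the variables $\xi_i+\tau$ are independent and nonnegative under the prior. Each has mean $\tau$ and second moment $2^k\tau^2\le2\nu\tau^2$. The bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-\zeta h(a,b)}\le e^{4\zeta^2\varepsilon^2}$ for $\zeta\ge0$. Hence
$$\mathbb P\{h(a,b)\le-x\}\le e^{-x^2/(16\varepsilon^2)}.\tag{11}$$

Under the first option in condition 1, (ii) always holds because $h\ge-\tau\ell\ge-M/2$. Under the second, (11) shows that it fails with probability at most $(2/e)^{r+k}$.

If $M=1$, then (ii) gives $\psi=0$. Otherwise, integrating (11) gives
$$\mathbb E\|\psi\|_2^2\le2^k\cdot16\varepsilon^2e^{-1/(64\varepsilon^2)},$$
so (iii) fails with probability at most $32s^3e^{-1/(64\varepsilon^2)}$. Thus $\mathbb P(\Omega)\ge1/2$ when $C_2$ is large.

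**Step 2: Valid alternatives.** On $\Omega$, set
$$f_A=1+\psi-\int\psi,\qquad f=f_A+h .$$
We have $f_A\ge\psi+1/2\ge-h$ and $f_A\le1+(M-1)/2\le M$. By (i), $h$ integrates to zero over $a$ and over $b$. Therefore $f$ is a density with marginals $f_A$ and $1$, and its dependence function is $h$. Extend it uniformly within dyadic cells, so that deeper bits carry no information.

By (i), $h$ has exactly $\ell\nu\le s$ nonzero coefficients, each equal to $\pm\tau$. In particular $\|h\|_2=2\varepsilon$. Condition (i) also makes the $\xi_i$ four-wise independent as functions of a uniform $(a,b)$. Hence
$$\|h\|_4^4\le\ell\nu^3\tau^4+3\|h\|_2^4\le4\|h\|_2^4 .$$
Hölder's inequality gives $\|h\|_1\ge\|h\|_2^3/\|h\|_4^2\ge\varepsilon$. The law thus belongs to $H_1(s,M,\varepsilon)$.

**Step 3: Overlap of two draws.** Let primes denote an independent copy of the construction. Put
$$Z_i=\{z\ne0:\Phi_iz=\Phi'_jz\text{ for some }j\},\qquad d_i=\dim\operatorname{span}Z_i .$$
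By convexity, $|Z_i|\le2^{d_i}-1\le d_i\nu/k$.

Let $\mathcal O$ be the event that $\sum_i\operatorname{im}\Phi_i$ and $\sum_i\operatorname{im}\Phi_i'$ share a nonzero vector. Outside $\mathcal O$, the functions $\psi$ and $\psi'$ have no common nonzero frequency. On $\Omega\times\Omega$ we therefore have $\langle f,f'\rangle\le1+Y_1+Y_2$, where
$$Y_1=\frac{\tau^2\nu}k\sum_id_i,\qquad Y_2=\frac{\varepsilon^2}{s^2}\mathbf 1_{\mathcal O}.$$

Mix the $n$-fold product laws over the prior conditioned on $\Omega$. The chi-squared divergence of this mixture from $P_0^{\otimes n}$ is at most
$$4\,\mathbb E\big[e^{n(Y_1+Y_2)}-1\big]\le2\,\mathbb E\big[e^{2nY_1}-1\big]+2\,\mathbb E\big[e^{2nY_2}-1\big],\tag{12}$$
where the expectations are unconditional.

**Step 4: Bounding the divergence.** Suppose $n\le c\,rk\ell/\varepsilon^2$ with $c$ small. Then $2nY_1\le8cr\sum_id_i$. Given $\Phi'$, the $d_i$ are independent. A union bound over $d$ linearly independent vectors $z$ and their indices $j$ gives
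$$\mathbb P(d_i\ge d\mid\Phi')\le(s2^{-r})^d .$$
It follows that
$$\mathbb Ee^{2nY_1}\le(1-s2^{-r/2})^{-\ell}\le(1-s^22^{-r/2})^{-1}.$$

Next, $k\ell\le s$ gives $2nY_2\le(2cr/s)\mathbf 1_{\mathcal O}$ and $\mathbb P(\mathcal O)\le2^{2s-r}$. Thus $\mathbb E[e^{2nY_2}-1]$ is at most $e^{8c}-1$ if $r\le4s$, and at most $(e^{2cr}-1)2^{-r/2}\le Cc$ otherwise.

For small $c$ and large $C_2$, (12) is at most $1/4$. The total variation distance is then at most $1/4$, so the two error probabilities of any test sum to at least $3/4$. This proves the lemma. $\square$

**The cost of generators.** Take $r=pK\ge m/2$ and
$$\omega=\min\{s,\lfloor M^2/(16\varepsilon^2)\rfloor\}\ge1 .$$
Let $k\ge1$ be maximal with $\omega\nu^2\le s$, and set $\ell=\omega\nu$. For large $C_0$, Lemma A.4 applies under the assumptions of either part of the theorem.

Maximality gives $2\nu+1>\sqrt{s/\omega}$. Hence $\ell\ge\sqrt{s\omega}/3$ and $\ell\nu\ge s/9$. If $\omega=s$, then $k\ell=s\ge\rho$. Otherwise $R/6\le\sqrt{s\omega}\le R/4$, so $\ell\ge R/18$ and $2^{k+1}>1+s/R$. In both cases $k\ell\ge c\rho$, and therefore $n^*\ge cm\rho/\varepsilon^2$. This completes part (a).

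**The cost of relations.** Under the assumptions of part (b), take
$$k=1,\qquad\ell=s,\qquad r=\min\{pK,\lfloor M^2/(64\varepsilon^2)\rfloor-1\}.$$
Lemma A.4 gives $n^*\ge c\min\{sm,R^2\}/\varepsilon^2$. Since
$$\max\{m\rho,\min(sm,R^2)\}\ge\tfrac12\min\{sm,\ m\rho+R^2\},$$
part (b) follows. $\square$

### A.5. Proof of Theorem 3.1

Use the prior from "The cost of generators" with $M=1$, conditioned on $\Omega$. It has $f=1+h$ and $\tau^2\le36\varepsilon^2/s$. Let $p_\lambda$ be the prior probability that $\hat h(\lambda)\ne0$. Then $p_\lambda\le2s2^{-m/2}$ and $\sum p_\lambda\le s$, so
$$\sum_\lambda p_\lambda^2\le2s^22^{-m/2}.\tag{13}$$

**Part (a).** Let $\alpha_\lambda=P_0(S_\lambda\in\mathcal R_\lambda)$ and $\bar\alpha=\sum\alpha_\lambda$. Under $P_0$, the statistics $S_\lambda$ are pairwise independent. The second moment inequality gives $\alpha\ge\bar\alpha/(1+\bar\alpha)$, so $\bar\alpha\le\alpha/(1-\alpha)\le1$.

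If $\hat h(\lambda)=0$, then $S_\lambda$ has its null law. Otherwise, the Cauchy–Schwarz inequality bounds the probability of $S_\lambda\in\mathcal R_\lambda$ by $\sqrt{\alpha_\lambda}(1+\tau^2)^{n/2}$. By (13), the average power is at most
$$\bar\alpha+e^{n\tau^2/2}\sum_\lambda p_\lambda\sqrt{\alpha_\lambda}\le\frac\alpha{1-\alpha}+\sqrt2\,s\,2^{-m/4}e^{18cm}.$$
The last term is at most $2^{-m/8}$ for small $c$ and large $C_0$.

**Part (b).** Expand the likelihood ratio $\prod_i\{1+h(A_i,B_i)\}$. Terms indexed by different sets of observations are orthogonal under $P_0$, also after averaging over the prior. Terms involving more than four observations are orthogonal to $T$. Hence the squared prior average of $\mathbb E_PT-\mathbb E_{P_0}T$ is at most
$$\operatorname{Var}_{P_0}(T)\sum_{j=1}^4\binom nj\mathbb E\langle h,h'\rangle^j .$$
We have $|\langle h,h'\rangle|\le1$, and this inner product vanishes unless the two spectra meet. By (13), the sum is at most $8n^4s^22^{-m/2}$. Some law in the support of the prior has a mean shift no larger than the average. $\square$

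### A.6. Proof of Theorem 4.1

Each law in the class has a list from Theorem 2.1 with length at most $49s$ and cost at most $C\mathcal K$. By (8), there are at most $2^{C\mathcal K}$ such lists. Let $\mathcal G$ contain all witnesses on concatenations of two of them. Then $\log|\mathcal G|\le C\mathcal K$.

The dependence functions of the class form a compact set. Choose $\tilde h$ in this set to minimize $\max_{g\in\mathcal G}|T_n(g)-\langle g,\tilde h\rangle|$. By (9), with probability at least $1-\beta$ this criterion is at most $\varepsilon/4$ at the true $h$. On that event, $|\langle g,h-\tilde h\rangle|\le\varepsilon/2$ for all $g\in\mathcal G$.

The energy of $h-\tilde h$ outside the concatenation of their two lists is at most $\varepsilon^2/4$. By (10),
$$\tfrac34\|h-\tilde h\|_1-\varepsilon\le\varepsilon/2,$$
which gives $\|h-\tilde h\|_1\le2\varepsilon$.

Finally, the null $P_0$ and all alternatives in Appendix A.4 belong to the class. An estimator with accuracy $\varepsilon/3$ would distinguish them by comparing $\|\tilde h\|_1$ with $\varepsilon/2$. The same lower bounds therefore apply. $\square$
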